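# Sharp Hölder exponents for approximate solution maps to concave–convex vector equilibrium problems with moving constraints

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study parametric weak vector equilibrium problems on a bounded convex subset of a normed space, with tolerance bounded away from zero. The bifunction is cone-concave in the first variable, cone-convex in the second, and Hölder continuous in its parameter. Its scalarizations are approximately solvable at the reference point. For each modulus of continuity in the two decision variables, we give an explicit distance between convex constraint sets that controls the approximate solution map. If the constraint map is continuous and not single-valued at the reference point, the resulting condition is also necessary for an estimate to hold for all such problems. For α-Hölder constraints and δ-Hölder bifunctions, the usual exponent αδ improves to α under a constraint qualification, and boundedness of the bifunction then suffices. For $C^{1,1}$ motions of the constraint set, and at generic parameters of semialgebraic constraint maps, the exponent δ<1 improves to the sharp value min{1,2δ}, with a logarithmic factor at δ=1/2.

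**Key words:** Hölder continuity, approximate solutions, vector equilibrium problems, moving constraints, Funk metric, semialgebraic maps

## 1. Introduction

Equilibrium problems [7] include optimization problems and variational inequalities. Hölder estimates for their exact solutions usually require strong monotonicity or strong convexity [3]. Approximate solutions are stable under ordinary convexity. Attouch and Wets [6] proved this for convex minimization, and Anh, Khanh and Tam [4] treated scalar equilibrium problems.

Anh, Nguyen and Tam [5] considered a vector bifunction $f(x,y,\mu)$ on a moving convex set $K(\lambda)$. Their main result, Theorem 3.2, concerns concave–convex problems with solvable scalarizations. It states that the approximate solution map has Hölder exponent $\alpha\delta$ in $\lambda$ when $K$ is $\alpha$-Hölder and $f$ is $\delta$-Hölder in $y$. Related work covers dual problems, set-valued bifunctions and nonlinear scalarization [1, 2, 10, 11]. To our knowledge, the quantitative results in this line of work treat a moving constraint by composing its Hausdorff modulus with a Hölder or Lipschitz modulus of $f$.

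This composition does not give the correct dependence on $\lambda$ in general. First, regularity in $x$ matters as much as regularity in $y$: Example 3.5 shows that [5, Theorem 3.2] fails as printed. Second, after Hölder continuity in $x$ is added, the exponent $\alpha\delta$ is often too small.

We determine the worst-case dependence for an arbitrary constraint map that is continuous and not single-valued at the reference point. Suppose that $f$ is concave–convex and $\delta$-Hölder in both variables on a bounded convex set $A$, with $0<\delta<1$. The relevant cost of moving from $x$ to $x'$ turns out to be

$$(1-\delta)\int_0^1 d\Big(x+\frac{x'-x}{t},\,A\Big)^{\delta}dt .$$

This is at most $\|x'-x\|^\delta$ and can be much smaller. There is a corresponding cost for every modulus, including the one that expresses only boundedness. Theorem 3.1 estimates the approximate solution map by this cost, and Theorem 3.2 proves the converse. Theorem 3.3 then gives the following exponents in $\lambda$.

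| Constraint map | $f$ in $x$ and $y$ | Exponent |
|---|---|---|
| $\alpha$-Hölder | $\delta$-Hölder | $\alpha\delta$ |
| $\alpha$-Hölder, and $K(\lambda_0)$ meets $\operatorname{int}A$ | bounded | $\alpha$ |
| convex system, $\alpha$-Hölder in $\lambda$, with Robinson's condition | bounded | $\alpha$ |
| first-order expansions with remainder of order $\alpha>1$ | $\delta$-Hölder, $\delta<1$ | $\min\{1,\alpha\delta\}$ |
| semialgebraic, generic $\lambda_0$ | $\delta$-Hölder, $\delta<1$ | $\min\{1,2\delta\}$ |

The first row is the corrected form of [5, Theorem 3.2]. In the last two rows a logarithmic factor appears when $\alpha\delta=1$ or $2\delta=1$, respectively. For a moving set in those rows, the earlier method gives at most $\delta$.

Our scalarization and our estimate in the tolerance follow [4, 5, 6]. The second and third rows use a convex combination argument of Robinson [14], and for scalar minimization they are close to classical results [6, 14]. The new ingredients are Lemma 2.4, the resulting necessary and sufficient condition, and the exponents in the last two rows.

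Section 2 states the problem and proves an inequality for convex functions. Section 3 contains the main theorems, followed by examples. Section 4 treats vector optimization and vector variational inequalities.

## 2. Preliminaries

Let $X,Y,\Lambda,M$ be real normed spaces, and let $B$ denote the closed unit ball of the space in question. For nonempty sets $P,Q$ put

$$H^*(P,Q)=\sup_{x\in P}d(x,Q),\qquad H(P,Q)=\max\{H^*(P,Q),H^*(Q,P)\}.$$

Throughout, $A\subset X$ is convex, with $\rho=\operatorname{diam}A\in(0,\infty)$. The sets $U$ and $V$ are neighborhoods of $\lambda_0\in\Lambda$ and $\mu_0\in M$. The map $K:U\rightrightarrows A$ has nonempty convex values, and $f:A\times A\times V\to Y$. The cone $C\subsetneq Y$ is closed, convex and pointed, and $e\in\operatorname{int}C$. In [5] the hypotheses are imposed on $K(U)$, which corresponds to $A=K(U)$.

The problem is the following.

(WEP): Find $\bar x\in K(\lambda)$ such that $f(\bar x,y,\mu)\notin-\operatorname{int}C$ for all $y\in K(\lambda)$.

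Its $\varepsilon$-solution set is

$$\Pi(\varepsilon,\lambda,\mu)=\{x\in K(\lambda): f(x,y,\mu)+\varepsilon e\notin-\operatorname{int}C\ \ \forall y\in K(\lambda)\}.$$

A map $g:A\to Y$ is *$C$-convex* if $tg(x)+(1-t)g(x')\in g(tx+(1-t)x')+C$ for all $x,x'\in A$ and $t\in[0,1]$. It is *$C$-concave* if $-g$ is $C$-convex. Put

$$B_e^*=\{\xi\in Y^*:\xi\ge0\text{ on }C,\ \xi(e)=1\},\qquad b=\sup_{\xi\in B_e^*}\|\xi\|.$$

The number $b$ is finite, since $e+rB\subset C$ implies $b\le1/r$. For $\xi\in B_e^*$ and $x\in A$ define

$$G_\xi(x,\lambda,\mu)=\sup_{y\in K(\lambda)}\big(-\xi(f(x,y,\mu))\big).$$

**Lemma 2.1** ([5, Lemma 2.6]) *Let $x\in K(\lambda)$ and let $f(x,\cdot,\mu)$ be $C$-convex. Then $x\in\Pi(\varepsilon,\lambda,\mu)$ if and only if $G_\xi(x,\lambda,\mu)\le\varepsilon$ for some $\xi\in B_e^*$.*

**Proof** Membership in $\Pi(\varepsilon,\lambda,\mu)$ means that the convex set $f(x,K(\lambda),\mu)+\varepsilon e+C$ misses the open convex cone $-\operatorname{int}C$. By separation, this holds exactly when some $\xi\in B_e^*$ is nonnegative on that set. □

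**Definition 2.2** A *modulus* is a function $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0)=0$ that is positive, nondecreasing and concave on $(0,\infty)$. A map $g$ on $A$ *has modulus* $\omega$ if $\|g(x)-g(x')\|\le\omega(\|x-x'\|)$ for all $x,x'\in A$.

We allow $\omega(0+)>0$. Thus every bounded map has a modulus that is constant on $(0,\infty)$.

Every modulus has the representation

$$\omega(s)=a_0+a_1s+\int_{(0,\infty)}\min\{1,s/r\}\,d\nu(r)\qquad(s>0),\tag{2.1}$$

where $a_0=\omega(0+)$, $a_1=\lim_{s\to\infty}\omega'_+(s)$, and $d\nu(r)=-r\,d\omega'_+(r)$ is a nonnegative measure. This follows by integrating the right derivative $\omega'_+$ and applying Tonelli's theorem.

**Definition 2.3** For $x,x'\in A$ and $r\ge0$ let

$$p_r(x,x')=\inf\{t>0:\ x'-x\in t(A+rB-x)\},$$

$$J_\omega(x,x')=a_0\,p_0(x,x')+a_1\|x'-x\|+\int_{(0,\infty)}p_r(x,x')\,d\nu(r).$$

For nonempty $P,Q\subset A$ let

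$$D^*_\omega(P,Q)=\sup_{x\in P}\inf_{x'\in Q}J_\omega(x,x'),\qquad D_\omega(P,Q)=\max\{D_\omega^*(P,Q),D^*_\omega(Q,P)\}.$$

The function $J_\omega$ depends on $A$ and need not be symmetric. On the interior of $A$, the expression $-\log(1-p_0)$ is the classical Funk metric [12].

For $x'\ne x$ put

$$\sigma(t)=d\big(x'-x,\ t(A-x)\big),\qquad t\ge0.$$

This function is $\rho$-Lipschitz and nonincreasing, with $\sigma(0)=\|x'-x\|$ and $\sigma(1)=0$. The inclusion defining $p_r$ holds if $\sigma(t)<rt$ and fails if $\sigma(t)>rt$. Hence, for $r>0$,

$$p_r(x,x')\text{ is the unique solution }t\text{ of }\sigma(t)=rt.\tag{2.2}$$

If $\omega(s)=qs^\delta$ with $0<\delta<1$, then $a_0=a_1=0$ and $d\nu=q\delta(1-\delta)r^{\delta-1}dr$. Since $\sigma(t)/t>r$ exactly when $t<p_r(x,x')$, the layer cake formula gives

$$J_\omega(x,x')=q(1-\delta)\int_0^1 d\Big(x+\frac{x'-x}{t},A\Big)^\delta dt.\tag{2.3}$$

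The next lemma shows that $J_\omega(x,x')$ is, within a factor of 8, the largest possible increment from $x$ to $x'$ of a convex function with modulus $\omega$. The stopping rule in its proof is modeled on the discretization of concave functions in interpolation theory [9].

**Lemma 2.4** *Let $x,x'\in A$.*

(a) *The function $J_\omega(x,\cdot)$ is nonnegative and convex on $A$, vanishes at $x$, and has modulus $\omega$.*

(b) *Every convex $\varphi:A\to\mathbb R$ with modulus $\omega$ satisfies*
$$\varphi(x')-\varphi(x)\le 8J_\omega(x,x').$$

(c) *We have*
$$\frac{\omega(\rho)}{2\rho}\|x'-x\|\le J_\omega(x,x')\le\min\{\omega(\|x'-x\|),\ \omega(\rho)\,p_0(x,x')\}.$$

**Proof** (a) The function $p_r(x,\cdot)$ is a translated Minkowski gauge of a convex set containing $rB$. On $A$ it is convex, takes values in $[0,1]$, and vanishes at $x$. For $r>0$ it is $(1/r)$-Lipschitz, so its values at points at distance $s$ differ by at most $\min\{1,s/r\}$. Now use (2.1).

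(b) We may assume that $x=0$, $\varphi(0)=0$ and $x'\neq0$. Fix $T\in(0,1]$ with $x'\in TA$, so that $\sigma(T)=0$.

Put $t_0=0$. As long as $t_{j-1}<T$, let $t_j$ be the least $t\in[\min\{2t_{j-1},T\},T]$ such that $\sigma(t)\le\sigma(t_{j-1})/2$. Since $\sigma(0)>0$, we have $t_1>0$. The process therefore ends with $t_N=T$ for some finite $N$. Writing $\sigma_j=\sigma(t_j)$, we have

$$\sigma_j\le\sigma_{j-1}/2\quad(1\le j\le N),\qquad t_j\ge2t_{j-1}\quad(1\le j<N).\tag{2.4}$$

By minimality and continuity, for each $j\geq1$,

$$t_j\le2t_{j-1}\quad\text{or}\quad\sigma_{j-1}=2\sigma_j.\tag{2.5}$$

Let $\eta>0$. Choose $z_j\in A$ with $\|x'-t_jz_j\|\le\sigma_j+\eta$, taking $z_0=0$ and $z_N=x'/T$. The point $(t_{j-1}/t_j)z_{j-1}$ belongs to $A$ and lies within $(\frac32\sigma_{j-1}+2\eta)/t_j$ of $z_j$. Convexity and the modulus of $\varphi$ give

$$t_j\varphi(z_j)\le t_{j-1}\varphi(z_{j-1})+t_j\,\omega\Big(\frac{\frac32\sigma_{j-1}+2\eta}{t_j}\Big).$$

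Also $\varphi(x')\le t_N\varphi(z_N)$. Sum over $j$, insert (2.1), and let $\eta\downarrow0$. This yields

$$\varphi(x')\le a_0\sum_{j=1}^Nt_j+\frac32a_1\sum_{j=1}^N\sigma_{j-1}+\int\sum_{j=1}^N\min\Big\{t_j,\frac{3\sigma_{j-1}}{2r}\Big\}d\nu(r).$$

By (2.4), the first two terms are at most $3a_0T$ and $3a_1\|x'\|$.

To estimate the integrand, fix $r>0$ and put $m=p_r(0,x')$. By (2.2), $0<m<T$. Choose $k$ with $t_{k-1}<m\le t_k$. Then $\sigma_k\le\sigma(m)=rm$, and the sum splits into three parts.

- The terms with $j<k$ sum to at most $2t_{k-1}\le2m$.
- The terms with $j>k$ sum to at most $3\sigma_k/r\le3m$.
- By (2.5), the term with $j=k$ is at most $2t_{k-1}$ or at most $3\sigma_k/r$. In either case it is at most $3m$.

The integrand is thus at most $8p_r(0,x')$. Taking the infimum over the admissible $T$ proves (b).

(c) Put $s=\|x'-x\|$. Since $A+rB-x\subset(\rho+r)B$, we have $p_r(x,x')\ge s/(\rho+r)$. This is at least $\frac{s}{2\rho}\min\{1,\rho/r\}$ for $r>0$, and equals $s/\rho$ for $r=0$. The lower bound follows from (2.1).

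Part (a) gives $J_\omega(x,x')\le\omega(s)$. If $x'=(1-t)x+tz$ with $z\in A$ and $0<t\le1$, it also gives $J_\omega(x,x')\le tJ_\omega(x,z)\le t\omega(\rho)$. □

## 3. Hölder continuity of approximate solution mappings

We first prove an estimate that requires no regularity of $K$. We then prove its converse and compute the resulting exponents.

**Theorem 3.1** *For* (WEP), *assume the following, where $h,\beta>0$ and $\omega$ is a modulus.*

(i) *For every $\xi\in B_e^*$, $\inf_{x\in K(\lambda_0)}G_\xi(x,\lambda_0,\mu_0)\le0$.*

(ii) *For $x,y\in A$ and $\mu\in V$, $f(\cdot,y,\mu)$ is $C$-concave and $f(x,\cdot,\mu)$ is $C$-convex on $A$.*

(iii) *For $x,y\in A$ and $\mu_1,\mu_2\in V$, $\|f(x,y,\mu_1)-f(x,y,\mu_2)\|\le h\|\mu_1-\mu_2\|^\beta$.*

(iv) *For $x,y\in A$ and $\mu\in V$, both $f(\cdot,y,\mu)$ and $f(x,\cdot,\mu)$ have modulus $\omega$.*

*Given $\bar\varepsilon>0$, let $W$ be the set of $(\lambda,\mu)\in U\times V$ such that*

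$$bh\|\mu-\mu_0\|^\beta+16b\,D_\omega(K(\lambda),K(\lambda_0))<\bar\varepsilon/2 .$$

*Then $\Pi$ has nonempty values on $[\bar\varepsilon,\infty)\times W$. For any two points of this set,*

$$H\big(\Pi(\varepsilon_1,\lambda_1,\mu_1),\Pi(\varepsilon_2,\lambda_2,\mu_2)\big)\le\frac{2\rho}{\bar\varepsilon}\Big(|\varepsilon_1-\varepsilon_2|+bh\|\mu_1-\mu_2\|^\beta+16bD\Big)+\frac{2\rho}{\omega(\rho)}D,\tag{3.1}$$

*where $D=D_\omega(K(\lambda_1),K(\lambda_2))$.*

**Proof** By (ii) and (iv), each function $G_\xi(\cdot,\lambda,\mu)$ is finite and convex on $A$ and has modulus $b\omega$.

**Step 1** Let $(\lambda_i,\mu_i)\in U\times V$ be arbitrary, let $j>D$, and let $x\in K(\lambda_1)$. Choose $x'\in K(\lambda_2)$ with $J_\omega(x,x')<j$. We claim that, for every $\xi\in B_e^*$,

$$G_\xi(x',\lambda_2,\mu_2)\le G_\xi(x,\lambda_1,\mu_1)+bh\|\mu_1-\mu_2\|^\beta+16bj.\tag{3.2}$$

For $y'\in K(\lambda_2)$ choose $y\in K(\lambda_1)$ with $J_\omega(y',y)<j$. Lemma 2.4(b), applied to $b^{-1}\xi(f(x,\cdot,\mu_1))$, gives

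$$-\xi(f(x,y',\mu_1))\le-\xi(f(x,y,\mu_1))+8bj\le G_\xi(x,\lambda_1,\mu_1)+8bj.$$

Taking the supremum over $y'$ and using (iii), we obtain

$$G_\xi(x,\lambda_2,\mu_2)\le G_\xi(x,\lambda_1,\mu_1)+bh\|\mu_1-\mu_2\|^\beta+8bj.$$

A second application of Lemma 2.4(b), now to $b^{-1}G_\xi(\cdot,\lambda_2,\mu_2)$, proves (3.2).

**Step 2** Let $(\lambda,\mu)\in W$ and $\xi\in B_e^*$. Apply Step 1 from $(\lambda_0,\mu_0)$ to $(\lambda,\mu)$. By (i) and the strict inequality defining $W$, there is $z\in K(\lambda)$ with

$$G_\xi(z,\lambda,\mu)\le\bar\varepsilon/2.\tag{3.3}$$

By Lemma 2.1, $\Pi(\varepsilon,\lambda,\mu)$ is nonempty for $\varepsilon\ge\bar\varepsilon$.

**Step 3** Take two points of $[\bar\varepsilon,\infty)\times W$ and $x\in\Pi(\varepsilon_1,\lambda_1,\mu_1)$. Lemma 2.1 provides $\xi$ with $G_\xi(x,\lambda_1,\mu_1)\le\varepsilon_1$. Take $j$ and $x'$ as in Step 1, and take $z$ satisfying (3.3) for this $\xi$ at $(\lambda_2,\mu_2)$. Put

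$$\Delta=|\varepsilon_1-\varepsilon_2|+bh\|\mu_1-\mu_2\|^\beta+16bj,\qquad t=\frac{\Delta}{\Delta+\bar\varepsilon/2},\qquad x''=(1-t)x'+tz.$$

Then $x''\in K(\lambda_2)$, and

$$G_\xi(x'',\lambda_2,\mu_2)\le(1-t)(\varepsilon_2+\Delta)+t(\varepsilon_2-\bar\varepsilon/2)=\varepsilon_2.$$

Hence $x''\in\Pi(\varepsilon_2,\lambda_2,\mu_2)$. By Lemma 2.4(c),

$$\|x''-x\|\le t\rho+\|x'-x\|\le\frac{2\rho}{\bar\varepsilon}\Delta+\frac{2\rho}{\omega(\rho)}j.$$

Let $j\downarrow D$, take the supremum over $x$, and interchange the indices. □

Let $\psi:[0,\infty)\to[0,\infty)$ be positive on $(0,\infty)$, with $\psi(0)=\psi(0+)=0$. We say that $\Pi$ *has rate $\psi$* if, for every $\bar\varepsilon>0$, there are $k>0$ and neighborhoods $U'$ of $\lambda_0$ and $V'$ of $\mu_0$ such that $\Pi$ is nonempty-valued on $[\bar\varepsilon,\infty)\times U'\times V'$ and satisfies there

$$H\big(\Pi(\varepsilon_1,\lambda_1,\mu_1),\Pi(\varepsilon_2,\lambda_2,\mu_2)\big)\le k\big(|\varepsilon_1-\varepsilon_2|+\|\mu_1-\mu_2\|^\beta+\psi(\|\lambda_1-\lambda_2\|)\big).$$

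In this terminology, the conclusion of [5, Theorem 3.2] is that $\Pi$ has rate $s^{\alpha\delta}$.

**Theorem 3.2** *Fix $A$, $K$, $\omega$ and $\psi$. Suppose that $K(\lambda_0)$ is not a singleton and that $H(K(\lambda),K(\lambda_0))\to0$ as $\lambda\to\lambda_0$. The following are equivalent.*

(a) *There is $c>0$ such that $D_\omega(K(\lambda_1),K(\lambda_2))\le c\,\psi(\|\lambda_1-\lambda_2\|)$ for all $\lambda_1,\lambda_2$ near $\lambda_0$.*

(b) *$\Pi$ has rate $\psi$ for every problem* (WEP) *that satisfies* (i)–(iv) *with a constant multiple of $\omega$.*

(c) *The assertion in* (b) *holds for those problems in which $Y=M=\mathbb R$, $C=\mathbb R_+$, $e=\beta=1$, $\mu_0=0$ and $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$.*

*The implication* (a)⇒(b) *does not require the two assumptions on $K$.*

**Proof** Note that $D_{c\omega}=cD_\omega$. Under (a), the set $W$ in Theorem 3.1 is a neighborhood of $(\lambda_0,\mu_0)$, so (b) follows from (3.1). Clearly (b) implies (c).

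Suppose that (a) fails. Then there are distinct $\lambda_n,\lambda_n'$ tending to $\lambda_0$ and points $x_n\in K(\lambda_n)$ such that

$$J_\omega(x_n,x')>n4^n\psi(\|\lambda_n-\lambda_n'\|)\qquad\text{for all }x'\in K(\lambda_n').\tag{3.4}$$

Choose distinct $z_+,z_-\in K(\lambda_0)$ and put $a=\|z_+-z_-\|/2$. By the Hahn–Banach theorem there is a 1-Lipschitz affine function $\ell$ with $\ell(z_\pm)=\pm a$. After interchanging $z_\pm$ and changing the sign of $\ell$ if necessary, $\ell(x_n)\le0$ for infinitely many $n$.

The functions

$$\theta_n(\mu)=\max\{0,\ 4^{-n}-2|\mu-4^{-n}|\},\qquad n\ge1,$$

are 2-Lipschitz, have disjoint supports, and satisfy $\theta_n(\mu)\le\min\{1,|\mu|\}$. Define

$$g(x,\mu)=\max\Big\{0,\ \frac a2-\ell(x)+\sum_{n\ge1}\theta_n(\mu)J_\omega(x_n,x)\Big\}.$$

Concavity of $\omega$ gives $s\le\rho\,\omega(s)/\omega(\rho)$ for $0\le s\le\rho$. Together with Lemma 2.4(a), this shows that $g(\cdot,\mu)$ is convex with modulus $(1+\rho/\omega(\rho))\omega$. Also, $g(x,\cdot)$ is $2\omega(\rho)$-Lipschitz.

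For $(\lambda,\mu)$ near $(\lambda_0,0)$, the set $K(\lambda)$ contains a point where $\ell\ge3a/4$, and $|\mu|\omega(\rho)\le a/4$. Hence $\min_{K(\lambda)}g(\cdot,\mu)=0$. Thus $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$ is admissible in (c), and near $(\lambda_0,0)$,

$$\Pi(\varepsilon,\lambda,\mu)=\{x\in K(\lambda):g(x,\mu)\le\varepsilon\}.\tag{3.5}$$

Take a large $n$ with $\ell(x_n)\le0$, and put $\varepsilon_n=a/2-\ell(x_n)\ge a/2$. Then $x_n\in\Pi(\varepsilon_n,\lambda_n,4^{-n})$. By (3.4) and (3.5), every $x'\in\Pi(\varepsilon_n,\lambda'_n,4^{-n})$ satisfies

$$\|x'-x_n\|\ge\ell(x')-\ell(x_n)\ge4^{-n}J_\omega(x_n,x')>n\,\psi(\|\lambda_n-\lambda_n'\|).$$

The estimate defining rate $\psi$ therefore fails for $\bar\varepsilon=a/2$. So (c) fails. □

For $\theta>0$ and $s>0$ put

$$\psi_\theta(s)=\begin{cases}s^\theta,&\theta<1,\\ s\log(2+1/s),&\theta=1,\\ s,&\theta>1,\end{cases}$$

and let $\psi_\theta(0)=0$. We call $K$ *$\alpha$-Hölder* if $H(K(\lambda_1),K(\lambda_2))\le l\|\lambda_1-\lambda_2\|^\alpha$ on $U$ for some $l>0$.

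**Theorem 3.3** *Assume* (i)–(iv) *of Theorem 3.1.*

(a) *If $K$ is $\alpha$-Hölder and $\omega(s)=qs^\delta$ with $0<\delta\le1$, then $\Pi$ has rate $s^{\alpha\delta}$.*

(b) *If $K$ is $\alpha$-Hölder and $K(\lambda_0)\cap\operatorname{int}A\ne\emptyset$, then $\Pi$ has rate $s^\alpha$, for every $\omega$.*

(c) *Let $Q$ be a convex cone containing $0$ in a normed space $Z$, and let*
$$K(\lambda)=\{x\in A:\Gamma(x,\lambda)\in-Q\},$$
*where $\Gamma(\cdot,\lambda):A\to Z$ is $Q$-convex. Suppose that there are $l,r,\alpha>0$ such that, for $x\in A$ and $\lambda,\lambda_1,\lambda_2\in U$,*
$$\|\Gamma(x,\lambda_1)-\Gamma(x,\lambda_2)\|\le l\|\lambda_1-\lambda_2\|^\alpha,\qquad rB\subset\Gamma(A,\lambda)+Q.$$
*Then $\Pi$ has rate $s^\alpha$, for every $\omega$.*

(d) *Let $\omega(s)=qs^\delta$ with $0<\delta<1$, and let $\alpha>1$. Suppose that there are $l,r>0$ and a neighborhood $U'$ of $\lambda_0$, with $U'+rB\subset U$, having the following property. For every $\lambda\in U'$, $x\in K(\lambda)$ and unit vector $v\in\Lambda$, there is $w\in X$ with*
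$$d(x+sw,K(\lambda+sv))\le ls^\alpha\qquad(0\le s\le r).\tag{3.6}$$
*Then $\Pi$ has rate $\psi_{\alpha\delta}$.*

(e) *Let $\omega$ be as in* (d), *let $X=\mathbb R^n$ and $\Lambda=\mathbb R^d$, and let $U$ be open. Suppose that the graph of $K$ is semialgebraic. There is a semialgebraic set $\Sigma\subset U$ of dimension less than $d$, depending only on $K$, such that $\Pi$ has rate $\psi_{2\delta}$ whenever $\lambda_0\notin\Sigma$.*

**Proof** In each case we verify condition (a) of Theorem 3.2. We take $\lambda_1\ne\lambda_2$ near $\lambda_0$ and $x\in K(\lambda_1)$.

(a) Lemma 2.4(c) gives $D_\omega\le qH^\delta$.

(b) Choose $z_0\in K(\lambda_0)$ and $r>0$ with $z_0+2rB\subset A$. For $\lambda_2$ near $\lambda_0$ there is $z\in K(\lambda_2)$ with $z+rB\subset A$. Let $\eta>H(K(\lambda_1),K(\lambda_2))$, choose $\tilde x\in K(\lambda_2)$ with $\|\tilde x-x\|\le\eta$, and put $t=\eta/(r+\eta)$. The point

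$$x'=(1-t)\tilde x+tz=(1-t)x+t\Big(z+\frac r\eta(\tilde x-x)\Big)$$

belongs to $K(\lambda_2)$ and satisfies $p_0(x,x')\le t\le\eta/r$. By Lemma 2.4(c) and symmetry,

$$D_\omega(K(\lambda_1),K(\lambda_2))\le\frac{\omega(\rho)}{r}H(K(\lambda_1),K(\lambda_2)).$$

(c) Put $\eta=l\|\lambda_1-\lambda_2\|^\alpha$, $t=\eta/(r+\eta)$ and $\zeta=\Gamma(x,\lambda_2)-\Gamma(x,\lambda_1)$. There is $z\in A$ with $\Gamma(z,\lambda_2)\in-(r/\eta)\zeta-Q$. For $x'=(1-t)x+tz$, convexity and the identity $tr/\eta=1-t$ give

$$\Gamma(x',\lambda_2)\in(1-t)\big(\Gamma(x,\lambda_2)-\zeta\big)-Q=(1-t)\Gamma(x,\lambda_1)-Q\subset-Q.$$

Hence $x'\in K(\lambda_2)$ and $p_0(x,x')\le\eta/r$. We conclude as in (b).

(d) We may assume that $s=\|\lambda_2-\lambda_1\|\le r$. Take $w$ from (3.6) for $\lambda_1$, $x$ and $v=(\lambda_2-\lambda_1)/s$. Evaluating (3.6) at $r$ shows that $\|w\|\le(\rho+lr^\alpha)/r$.

Choose $x'\in K(\lambda_2)$ with $\|x'-x-sw\|\le2ls^\alpha$. Then $\|x'-x\|\le c_1s$, where $c_1$ depends only on $\rho,l,r,\alpha$. Put $E(t)=d(x+(x'-x)/t,A)$. Since $x\in A$, we always have $E(t)\le c_1s/t$. For $s/r\le t\le1$, condition (3.6) at $s/t$ gives the better bound

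$$E(t)\le l(s/t)^\alpha+2ls^\alpha/t\le3l(s/t)^\alpha.$$

By (2.3),

$$J_\omega(x,x')\le qc_1^\delta\int_0^{s/r}(s/t)^\delta dt+q(3l)^\delta\int_{s/r}^1(s/t)^{\alpha\delta}dt\le c_2\psi_{\alpha\delta}(s),$$

with $c_2$ independent of $x,\lambda_1,\lambda_2$.

(e) We may use Euclidean norms. We need the standard facts on semialgebraic choice, dimension and generic analyticity [8]. Combined with generic analyticity, Puiseux's theorem with parameters [13] gives the following statement. If $O\subset\mathbb R^d$ is an open ball and $u:O\times(0,\tau_0)\to\mathbb R^n$ is bounded and semialgebraic, then there are $\lambda_*\in O$ and an integer $p\ge1$ such that $u(\lambda,\tau^p)$, for $\tau>0$, agrees near $(\lambda_*,0)$ with a map analytic at that point.

For $N\ge1$, call $\lambda$ *$N$-regular* if $\lambda+N^{-1}B\subset U$ and, for all $x\in K(\lambda)$ and unit $v$, some $w$ satisfies (3.6) with $\alpha=2$, $l=N$ and $r=1/N$. This property persists when $N$ increases. It is semialgebraic in $(\lambda,N)$ by the Tarski–Seidenberg theorem. Let $S$ be the set of points of $U$ that are not $N$-regular for any $N$.

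Suppose that $S$ contains an open ball $O$, which we may take with closure in $U$. For small $\tau_0$, semialgebraic choice gives a map $u(\lambda,\tau)\in K(\lambda)$ on $O\times(0,\tau_0)$ such that the condition with $N=1/\tau$ fails at $x=u(\lambda,\tau)$. This map is bounded because $A$ is bounded.

By the quoted statement, the maps $u(\cdot,\tau)$ have uniformly bounded second derivatives on a fixed ball around some $\lambda_*$, for all small $\tau$. Since $u(\lambda_*+sv,\tau)\in K(\lambda_*+sv)$, Taylor's formula gives (3.6) at $x=u(\lambda_*,\tau)$, with $w=D_\lambda u(\lambda_*,\tau)v$, $\alpha=2$, and $l,r$ independent of $\tau$ and $v$. For small $\tau$ this contradicts the choice of $u$.

Thus $S$ has empty interior, and so $\dim S<d$. On $U\setminus S$, the infimum of the admissible $N$ is a finite semialgebraic function. Hence there is a relatively closed semialgebraic set $\Sigma\supset S$ of dimension less than $d$ outside which this function is continuous. Near any $\lambda_0\notin\Sigma$, one value of $N$ works for all $\lambda$. Part (d) now applies with $\alpha=2$. □

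**Remark 3.4** (1) Part (a) is [5, Theorem 3.2] with Hölder continuity in $x$ added. It requires only approximate scalar solvability, and only at the reference point. Parts (b) and (c) apply to every bounded $f$ satisfying (i)–(iii). Boundedness follows from the hypotheses of [5] when $f(x,x,\mu)=0$.

(2) Condition (3.6) holds if $K(\lambda)=\operatorname{conv}\{u_i(\lambda):i\in I\}$, where the maps $u_i$ have uniformly $(\alpha-1)$-Hölder derivatives and $1<\alpha\le2$. Indeed, each point of $K(\lambda)$ lies on a convex combination of the maps $u_i$, and Taylor's formula applies. This covers $C^{1,1}$ affine motions of a fixed bounded convex set, with $\alpha=2$. The gain in (d) is related to the Lipschitz continuity of paraconvex functions, which goes back to Rolewicz [15].

(3) The sets (3.5) are also the approximate solution sets for $f(x,y,\mu)=-g(x,\mu)$, which does not depend on $y$. Apply Theorem 3.2 with $\omega=1$ on $(0,\infty)$, so that $J_\omega=p_0$. It follows that rate $s^\theta$ holds for all bounded $f$ that satisfy (i)–(iii) and are Hölder in $y$ exactly when $K$ is $\theta$-Hölder for this $D_\omega$ near $\lambda_0$. For bounded bifunctions on $A$, this identifies the constraint maps for which the statement in [5] is valid.

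The first example shows that the statement in [5] needs a correction, even when $f$ vanishes on the diagonal.

**Example 3.5** Let $A=[0,1]^2$, $Y=\mathbb R$, $C=\mathbb R_+$, $e=1$, $U=[-1,1]$ and $K(\lambda)=[0,1]\times\{|\lambda|\}$. Then $K$ is Lipschitz and $K(U)=A$. Let $\chi(0)=1$ and $\chi(t)=0$ for $t>0$, and put

$$f(x,y)=y_1^2-x_1^2-\chi(x_2)(x_1-y_1)^2.$$

This function is convex and uniformly Lipschitz in $y$. It is concave in $x$, because $-\chi(x_2)(x_1-y_1)^2$ is concave and nonpositive on the face $x_2=0$ and vanishes elsewhere. The point $(0,|\lambda|)$ is an exact solution. All hypotheses of [5, Theorem 3.2] therefore hold.

However, $\sup_{y\in K(\lambda)}(-f(x,y))$ equals $x_1^2$ on $K(\lambda)$ for $\lambda\ne0$, and $2x_1^2$ on $K(0)$. For $0<\varepsilon\le1$ we obtain

$$\Pi(\varepsilon,\lambda)=[0,\sqrt\varepsilon]\times\{|\lambda|\}\quad(\lambda\ne0),\qquad\Pi(\varepsilon,0)=[0,\sqrt{\varepsilon/2}]\times\{0\}.$$

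So $\Pi$ is discontinuous at $\lambda=0$. The gap lies in Step 3 of the proof of [5, Theorem 3.1], where a point of $K(\lambda_1)$ is treated as a point of $K(\lambda_2)$.

The next example shows that the rate in (d) is optimal for $1<\alpha\le2$, and that the rate in (e) is optimal. This includes the logarithmic factor.

**Example 3.6** Let $1<\alpha\le2$, $0<\delta<1$, $\omega(s)=s^\delta$ and $U=(-1,1)$. In Euclidean $\mathbb R^3$ put

$$A=[0,1]\times\{(u,v):|u|^\alpha\le v\le1\},\qquad K(\lambda)=[0,1]\times\{(\lambda,|\lambda|^\alpha)\}.$$

Condition (3.6) holds by Remark 3.4(2). The function $|u|^\alpha-v$ is nonpositive on $A$ and 3-Lipschitz on the slab $|u|\le1$.

Let $x\in K(0)$ and $x'\in K(s)$, with $0<s\le1/4$. For $s\le t\le1/2$, the value of this function at $x+(x'-x)/t$ is

$$(s/t)^\alpha-s^\alpha/t\ge(1-2^{1-\alpha})(s/t)^\alpha.$$

By (2.3), there are $c,c'>0$ such that

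$$D_\omega(K(0),K(s))\ge c\int_s^{1/2}(s/t)^{\alpha\delta}dt\ge c'\psi_{\alpha\delta}(s).$$

By Theorem 3.2, every rate $\psi=o(\psi_{\alpha\delta})$ fails for some scalar convex minimization problem with these constraints.

For $\alpha=2$ the map $K$ is semialgebraic. Starting from $x\in K(\lambda)$ and $x'\in K(\lambda+s)$, the same computation gives the value $s^2/t^2-s^2/t$, within the slab when $t\ge s/(1-|\lambda|)$. Thus $\psi_{2\delta}$ is optimal at every $\lambda\in U$.

Finally, the product $D/\bar\varepsilon$ in (3.1) has the correct order for individual pairs of constraint sets.

**Example 3.7** Let $P=K(\lambda_1)$, $Q=K(\lambda_2)$ and $0<j<D_\omega^*(P,Q)$. Suppose that $P$ contains points $z_0,z_1$ at distance $a>4H(P,Q)$. Choose $\bar x\in P$ with $J_\omega(\bar x,\cdot)\ge j$ on $Q$. Choose a 1-Lipschitz affine function $\ell$ with $\ell(z_0)=a/4$ and $\ell(z_1)=-3a/4$. For $0<\varepsilon\le a\omega(\rho)/(4\rho)$, consider the scalar problem with $e=1$ and

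$$f(x,y)=\frac{4\varepsilon}{a}\ell(x)+J_\omega(\bar x,y).$$

Conditions (ii)–(iv) hold with modulus $\omega$. Both $\ell(P)$ and $\ell(Q)$ contain $[-a/2,0]$, so exact solutions exist on both sets.

The $\varepsilon$-solutions on $P$ are the points of $P$ where $\ell\ge-a/4$. The $\varepsilon$-solutions on $Q$ include a point where $\ell=-\frac a4(1+\min\{1,j/\varepsilon\})$. Hence the Hausdorff distance between the two solution sets is at least $\frac a4\min\{1,j/\varepsilon\}$.

## 4. Applications

### 4.1. Vector optimization problems

Let $g:A\times V\to Y$, and let $\Pi_1$ be the approximate solution map for $f(x,y,\mu)=g(y,\mu)-g(x,\mu)$. Its values are the sets of approximate weakly efficient points of $g(\cdot,\mu)$ on $K(\lambda)$.

**Corollary 4.1** *Suppose that $g(\cdot,\mu)$ is $C$-convex with modulus $\omega$ for every $\mu\in V$. Suppose also that $g(x,\cdot)$ is $\beta$-Hölder with constant $h_1$ for every $x\in A$. Then $\Pi_1$ satisfies* (3.1), *with $h=2h_1$, on all of $[\bar\varepsilon,\infty)\times U\times V$. It has each rate in Theorem 3.3 under the corresponding assumptions on $K$ and $\omega$.*

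**Proof** Conditions (ii)–(iv) are immediate. Since $g(\cdot,\mu)$ is bounded,

$$G_\xi(x,\lambda,\mu)=\xi(g(x,\mu))-\inf_{y\in K(\lambda)}\xi(g(y,\mu))$$

has infimum zero over $K(\lambda)$. Thus (i) holds, and a point satisfying (3.3) exists for every $(\lambda,\mu)\in U\times V$. The restriction to $W$ was used only to obtain such a point. □

**Example 4.2** Let

$$A=\{x\in L^2[0,1]:0\le x\le1\},\qquad K(\lambda)=\Big\{x\in A:\int_0^1x=\lambda\Big\},\qquad U=(1/4,3/4).$$

Take $C=\mathbb R^m_+$ and $g_i(x)=-\int_0^1w_i\sqrt x$, with bounded positive weights $w_i$. The objective is $C$-convex and $1/2$-Hölder, so Theorem 3.3(a) gives exponent $1/2$. Although $A$ has empty interior, Theorem 3.3(c) applies with $\Gamma(x,\lambda)=\int_0^1x-\lambda$, $Q=\{0\}$ and $r=1/4$. Hence $\Pi_1$ is locally Lipschitz in $(\varepsilon,\lambda)$ for $\varepsilon>0$.

### 4.2. Vector variational inequalities

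Let $\phi:A\times V\to L(X,Y)$, where $L(X,Y)$ is the space of bounded linear maps. Let $\Pi_2$ be the approximate solution map of the mixed vector variational inequality given by

$$f(x,y,\mu)=\langle\phi(x,\mu),y-x\rangle+g(y,\mu)-g(x,\mu).$$

**Corollary 4.3** *Assume* (i), *and let $g$ be as in Corollary 4.1. Suppose that $\phi$ is bounded and uniformly $\beta$-Hölder in $\mu$. Suppose also that each $\phi(\cdot,\mu)$ is affine and satisfies*

$$\langle\phi(x,\mu)-\phi(x',\mu),x-x'\rangle\in C\qquad(x,x'\in A).$$

(a) *If $K$ is as in Theorem 3.3*(b) *or* (c), *then $\Pi_2$ has rate $s^\alpha$.*

(b) *Suppose in addition that $\phi$ is uniformly Lipschitz in $x$ and $g$ is uniformly $\delta$-Hölder in $x$, where $0<\delta<1$. Then $\Pi_2$ has rate $\psi_{\alpha\delta}$ for $K$ as in Theorem 3.3*(d), *and rate $\psi_{2\delta}$ for $K$ and $\lambda_0$ as in Theorem 3.3*(e).

**Proof** Put $F(x)=\langle\phi(x,\mu),y-x\rangle$. As in [5, Corollary 4.4],

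$$F(tx+(1-t)x')-tF(x)-(1-t)F(x')=t(1-t)\langle\phi(x,\mu)-\phi(x',\mu),x-x'\rangle\in C.$$

Together with the $C$-convexity of $g$, this gives (ii). Condition (iii) follows from $\|y-x\|\le\rho$. The bifunction $f$ is bounded, so (iv) holds with a constant modulus. Under the additional assumptions in (b), it holds with a multiple of $s^\delta$. Apply Theorem 3.3. □
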